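\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\DeclareMathOperator{\per}{per}

\begin{document}
\title{Search for Smart Evaders from Regions of Arbitrary Shape\\ with Swarms of Sweeping Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider smart evaders of speed at most $V_T$ that start in a known compact planar region $K$, and $n$ agents with line sensors of length $2r$ that must detect all of them. Francos and Bruckstein bounded the critical velocity and computed search times when $K$ is a disk. We treat regions of every shape. As the total sensor length $L=2nr$ tends to zero with $K$ fixed, the critical velocity is $(M^*(K)+o(1))V_T/L$, uniformly in $n$. We prove that $H(K)/11\le M^*(K)\le4\pi H(K)$, where $H(K)$ is the infimum of the $h$ for which finitely many disks of radii $h,h/2,h/3,\dots$ cover $K$. The constant $4\pi$ is best possible. For convex $K$ with nonempty interior we determine $M^*(K)$ and the limit of the minimal search time exactly. For connected $K$ and sensors of fixed length we determine the critical velocity up to absolute constant factors and an additive $2V_T$, provided that the swarm is not too large relative to the region.
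\end{abstract}

\section{Introduction}
A basic task for a team of mobile agents is to find, with certainty, targets that move and that know the team's plan. The set of locations where such a smart evader may be grows in all directions, and the agents must remove area from it faster than it grows. The rate of growth depends on the shape of the set. The speed that the agents need should therefore depend on the shape of the region in which the evaders start.

Patrol problems of this kind go back to the naval searches described by Koopman \cite{koopman}. Vincent and Rubin \cite{vincent} and Altshuler et al.\ \cite{altshuler} swept corridors with formations of agents. McGee and Hedrick \cite{mcgee} searched the open plane with disk shaped sensors for evaders that start in a disk.

Our starting point is the work of Francos and Bruckstein \cite{source}, in which $n$ agents with line sensors of length $2r$ search a disk of radius $R_0$. They derive the lower bound $V_{LB}=\pi R_0V_T/(nr)$ on the agents' velocity. For even $n$ they give a circular process with critical velocity $2V_{LB}$ and a spiral process whose critical velocity approaches $V_{LB}$, and they compute the search times of both. Their companion papers treat line formations \cite{single,spiral}, same-direction sweeps \cite{pincer} and fan shaped sensors \cite{fan}, again for a disk. For another region these results can be applied to an enclosing disk. This may overstate the necessary velocity by an arbitrarily large factor.

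A continuum problem of the same nature was studied by Bressan, Chiri and Salehi \cite{bcs}: a set expands at unit speed, and a controller removes area $M$ per unit time anywhere along its boundary. For convex initial sets, Bianchini, Bressan and Chiri \cite{bbc} proved that the controller should act where the curvature is largest; see also \cite[Section 7]{survey}. That model has no agents, sensors or travel times.

This paper removes the assumption that the region is a disk. We take $V_T=1$ throughout. Other units are recovered by replacing $V_s$ with $V_s/V_T$ and $T$ with $V_TT$. An \emph{evader} is any path of speed at most $1$ that starts in a nonempty compact set $K$. Each of $n\ge1$ agents carries a closed segment of length $2r$, initially placed at will. Its center $c_i(t)$ has speed at most $V_s$, and it turns at a rate of at most $V_s/r$. The second condition guarantees the sweep rate $2rV_s$ on which the bound of \cite{source} rests. A process \emph{cleans $K$ by time $T$} if every evader meets a sensor during $[0,T]$. The critical velocity $V_c$ is the infimum of the speeds at which $K$ can be cleaned in finite time. We put $L=2nr$. By scaling, the limit $L\to0$ describes regions that are large compared with the total sensor length.

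The geometry enters through coverings by closed disks $D(x,\rho)$:
\begin{equation}\label{eH}
H_r(K)=\inf\Big\{h:\ K\subset\bigcup_{1\le k\le h/r}D(x_k,h/k)\ \text{for some points }x_k\Big\},\qquad H(K)=\lim_{r\to0}H_r(K).
\end{equation}
The limit is monotone, and $H(K)$ is the same infimum with any finite number of disks allowed. We prove three results.
\begin{enumerate}
\item For every $K$ the limit $M^*(K)=\lim_{L\to0}LV_c$ exists, uniformly in $n$, and
\[
H(K)/11\le M^*(K)\le4\pi H(K).
\]
The constant $4\pi$ cannot be lowered (Theorem \ref{tlimit}). There is also a covering criterion for finishing by a deadline (Corollary \ref{cdead}).
\item For convex $K$ with nonempty interior, let $F_K$ be the explicit function in (\ref{eF}). Then $M^*(K)$ is the root of $F_K(M)=1$. At speed $M/L$ with $M>M^*(K)$, the minimal search time tends to $-\frac{M}{2\pi}\ln(1-F_K(M))$ as $L\to0$ (Theorems \ref{tconvex} and \ref{tround}).
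\item For connected $K$ and all $n,r$ with $H_r(K)\ge n^2r$,
\[
\frac{H_r(K)}{22nr}-2\le V_c\le C\,\frac{H_r(K)}{nr},
\]
where $C$ is an absolute constant (Theorem \ref{tconn}).
\end{enumerate}

For a disk, $M^*=2\pi R_0$, which is the constant of \cite{source}. The rounding strategy behind the second result is that of \cite{bbc}. Our contribution there is to realize it with moving sensors, to prove the matching bound against all sensor motions, and to put the answer in closed form. To our knowledge the covering characterization has no earlier counterpart in either model. The quantity $H$ is akin to the Netrusov--Hausdorff contents of potential theory \cite{nuutinen}, and coverings by balls of prescribed radii also govern graph burning \cite{burn}.

Section II proves the lower bounds. Section III gives the process for convex regions, and Section IV gives the process for arbitrary regions. Section V compares them with sweeping an enclosing disk, and Section VI lists open questions. Two lemmas are proved in the appendices.

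\section{A Universal Bound on Cleaning Rate}
Write $B$ for the closed unit disk, $|E|$ for area and $\per E$ for perimeter. We use standard facts on convex sets \cite{schneider}, including Steiner's formula $|Y+\tau B|=|Y|+\tau\per Y+\pi\tau^2$, in which the perimeter of a segment is twice its length. We also use the Brunn--Minkowski inequality for nonempty sets,
\begin{equation}\label{eBM}
\sqrt{|E+\tau B|}\ge\sqrt{|E|}+\tau\sqrt\pi .
\end{equation}
Throughout,
\[
\mu=2r(V_s+2),\qquad \overline M=n\mu=L(V_s+2).
\]
Given a compact set of starting points, the \emph{evader region} $\Omega(t)$ is the set of positions at time $t$ of the evaders not yet detected. It is a countable union of compact sets, by the Arzel\`a--Ascoli theorem applied to the evaders that keep distance at least $1/j$ from the sensors. In particular, all the areas below are defined.

\begin{lemma}\label{lloss}
Let $U_i$ be the $\tau$-neighborhood of the set swept by sensor $i$ during $[t,t+\tau]$. Then $|U_i|\le\mu\tau+O(\tau^2)$ as $\tau\to0$, with a constant depending only on $r$ and $V_s$. Every point of $(\Omega(t)+\tau B)\setminus\Omega(t+\tau)$ lies in $U_i$ for some sensor $i$ that meets $\Omega(t)+\tau B$ during $[t,t+\tau]$.
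\end{lemma}
\begin{proof}
An undetected evader can head straight for such a point and reach it at time $t+\tau$. It must meet a sensor on the way, which proves the last statement.

Choose coordinates in which the sensor is $[-r,r]\times\{0\}$ at time $t$. Let $y(u)$ be the ordinate of its center and $\theta(u)$ its angle at time $u$. Both are $O(\tau)$. If $(\xi,\zeta)$ is within $\tau$ of the sensor at time $u$, then $|\xi|\le r+O(\tau)$ and $|\zeta-y(u)-\xi\theta(u)|\le\tau+O(\tau^2)$. The section of $U_i$ at abscissa $\xi$ therefore has length at most
\[
2\tau+\int_t^{t+\tau}|y'+\xi\theta'|\,du+O(\tau^2).
\]
For $|\xi|\le r$ we have $|y'+\xi\theta'|+|y'-\xi\theta'|=2\max(|y'|,|\xi\theta'|)\le2V_s$. Integration over $\xi$ gives $4r\tau+2rV_s\tau+O(\tau^2)$.
\end{proof}

\subsection{Convex regions}
Let $K$ be a convex body, that is, a compact convex set with nonempty interior. Let $P$ be its perimeter and $q$ its inradius, and put $K_{-s}=\{x:D(x,s)\subset K\}$. The set $K_{-q}$ is a segment or a point, and we take its midpoint as the origin. Shrink $K$ continuously through the following nested convex sets:
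\begin{enumerate}
\item[(i)] the sets $K_{-s}+sB$, as $s$ increases from $0$ to $q$;
\item[(ii)] the sets $I+qB$, as $I$ shrinks homothetically from $K_{-q}$ to the origin;
\item[(iii)] the disks $sB$, as $s$ decreases from $q$ to $0$.
\end{enumerate}
For each $w\in[0,P]$ exactly one of these sets has perimeter $w$. Call it $O_w$. Its area $A(w)$ is continuous and strictly increasing in $w$. Define
\begin{equation}\label{eF}
F_K(M)=\frac{2\pi}{M^2}\int_0^Pe^{w/M}\,dA(w),\qquad T_K(M)=-\frac{M}{2\pi}\ln\big(1-F_K(M)\big).
\end{equation}
The function $F_K$ decreases strictly from $\infty$ to $0$. Let $M_K$ be the root of $F_K=1$, and set $T_K(M)=\infty$ for $M\le M_K$.

The next lemma says that the rounded sets spread least. It is a neighborhood form of the isoperimetric theorem inside a convex set \cite{sz}, and is proved in Appendix A.

\begin{lemma}\label{liso}
Let $X$ be a convex body and $\rho>0$. Let $Y\subset X_{-\rho}$ be nonempty, compact and convex, with $|Y|=|X_{-\rho}|$. If $E\subset X$ is a countable union of compact sets and $|E|\ge|Y+\rho B|$, then $|E+\tau B|\ge|Y+(\rho+\tau)B|$ for every $\tau>0$.
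\end{lemma}

\begin{thm}\label{tconvex}
For all $n$ and $r$, a process that cleans a convex body $K$ by time $T$ satisfies $T\ge T_K(\overline M)$. In particular,
\begin{equation}\label{eLB}
V_c\ge\frac{M_K}{2nr}-2 .
\end{equation}
\end{thm}
\begin{proof}
Fix $M>\overline M$. We construct comparison sets $\Omega^*(t)$ whose area $a(t)$ and perimeter $p(t)$ satisfy
\begin{equation}\label{eode}
a'=p-M .
\end{equation}
The continuous, strictly decreasing function
\[
t(w)=\frac1M\int_w^Pe^{(y-w)/M}\,dA(y)
\]
satisfies $M\,dt=-dA-t\,dw$. Put $\Omega^*(t(w))=O_w+t(w)B$. Then $a=A+wt+\pi t^2$ and $p=w+2\pi t$. Hence $da=dA+t\,dw+p\,dt=(p-M)\,dt$, which is (\ref{eode}).

At time $t_1=t(0)=MF_K(M)/(2\pi)$ the set $\Omega^*$ is a disk of radius $t_1$. Continue with disks whose radius obeys $\rho'=1-M/(2\pi\rho)$, so that (\ref{eode}) still holds. If $F_K(M)\ge1$ the radius never decreases. Otherwise it vanishes at time
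\begin{equation}\label{etime}
t_1+\int_0^{t_1}\frac{2\pi\rho\,d\rho}{M-2\pi\rho}=-\frac M{2\pi}\ln\Big(1-\frac{2\pi t_1}M\Big)=T_K(M).
\end{equation}

We claim that $|\Omega(t)|\ge a(t)$ implies
\begin{equation}\label{egrow}
|\Omega(t)+\tau B|\ge a(t)+\tau p(t).
\end{equation}
For $t=0$ this holds because $\Omega(0)$ is dense in $K$. When $\Omega^*(t)$ is a disk it follows from (\ref{eBM}). In the remaining cases apply Lemma \ref{liso} with $X=K+tB$, which contains $\Omega(t)$ and satisfies $X_{-(s+t)}=K_{-s}$. In stage (i) take $Y=K_{-s}$ and $\rho=s+t$. In stage (ii) take $Y=I$ and $\rho=q+t$, noting that $|I|=|K_{-q}|=0$.

Suppose that $T<T_K(M)$, and divide $[0,T]$ into equal steps $\tau$. By Lemma \ref{lloss} and (\ref{egrow}), $|\Omega(t)|\ge a(t)$ implies
\[
|\Omega(t+\tau)|\ge a(t)+\tau(p(t)-\overline M)-O(\tau^2)\ge a(t+\tau).
\]
The last inequality holds at every step once $\tau$ is small, because $\overline M<M$ and $p$ is uniformly continuous on $[0,T]$. Since $|\Omega(0)|=a(0)$, we obtain $|\Omega(T)|\ge a(T)>0$, a contradiction. Hence $T\ge T_K(M)$, and we let $M$ decrease to $\overline M$.
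\end{proof}

Some additive term is needed in (\ref{eLB}). If the sensors can cover the sides of a regular polygon around $K$, they clean $K$ by translating inward at any positive speed.

\subsection{Arbitrary regions}
For a general region we apply the area balance separately to the evaders that start at each point. The agents must then pay every point a visit of some minimal duration, and counting these visits produces a covering.

\begin{thm}\label{tcover}
If a process cleans $K$ by time $T>r$, then $K$ is covered by disks of radii $\min(11\overline M/k,\,5T)$, $1\le k\le11\overline M/r$. In particular, for all $n$ and $r$,
\[
V_c\ge\frac{H_r(K)}{22nr}-2 .
\]
\end{thm}
\begin{proof}
Call $x\in K$ \emph{early} if it is within $2r$ of some path $c_i([0,r])$. Each such path can be cut into at most $V_s/2+1$ arcs of length at most $2r$. The early points are therefore covered by at most $\overline M/(4r)$ disks of radius $3r$.

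For $x\in K$ define the total time spent by the agents near $x$,
\[
W_x(t)=\sum_{i=1}^n\big|\{s\in[0,t]:|c_i(s)-x|\le t+r\}\big| .
\]
We claim that if $x$ is not early, then
\begin{equation}\label{evisit}
\mu W_x(t)\ge\pi t^2/4\quad\text{for some }t\in[r,T].
\end{equation}
Suppose not, and let $\Omega$ be the evader region of the single starting point $x$. Then $\Omega(r)=D(x,r)$, and $\Omega(t)\subset D(x,t)$ for all $t$. Divide $[r,T]$ at equally spaced times $s_j=r+j\tau$. We show by induction that $|\Omega(s_j)|\ge\pi s_j^2/4$ when $\tau$ is small.

Assume this for all $j<l$. By (\ref{eBM}), the expansion in step $j$ adds area at least $\pi s_j\tau$. Let $n_j$ be the number of sensors that meet $D(x,s_{j+1})$ during this step. The center of such a sensor stays within $s_{j+1}+r+V_s\tau$ of $x$ throughout the step. This distance is at most $s_l+r$ except in the last $\lceil V_s\rceil$ steps, so $\tau\sum_{j<l}n_j\le W_x(s_l)+O(\tau)$. Lemma \ref{lloss} now gives
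\[
|\Omega(s_l)|\ge\pi r^2+\frac\pi2(s_l^2-r^2)-\frac\pi4s_l^2-O(\tau)=\frac\pi4s_l^2+\frac\pi2r^2-O(\tau),
\]
uniformly in $l$. This completes the induction. Hence $\Omega(T)\ne\emptyset$, a contradiction that proves (\ref{evisit}).

Let $Z$ be the set of $(x,t)\in K\times[r,T]$ with $\mu W_x(t)\ge\pi t^2/4$. It is compact, since $W$ is upper semicontinuous by Fatou's lemma. As in Vitali's covering lemma, choose $(x_k,t_k)\in Z$ successively, with $t_k$ maximal subject to $|x_k-x_j|\ge4.2\,t_j$ for all $j<k$. The selection ends, because $t_k\ge r$ and $K$ is bounded. The $t_k$ are nonincreasing, the disks $D(x_k,t_k+r)$ are disjoint, and the disks $D(x_k,4.2\,t_k)$ cover all points of $K$ that are not early.

Disjointness gives $\sum_{j\ge k}W_{x_j}(t_j)\le nt_k$. With $\alpha=4\overline M/\pi$ we obtain
\[
S_k:=\sum_{j\ge k}t_j^2\le\alpha t_k .
\]
Thus $t_1\le\alpha$ and $S_1\le\alpha^2$. Whenever $S_{k+1}>0$,
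\[
\frac1{S_{k+1}}-\frac1{S_k}\ge\frac{t_k^2}{S_k^2}\ge\frac1{\alpha^2},
\]
so $S_k\le\alpha^2/k$. Taking $j=\lceil k/2\rceil$ gives $(k/2)t_k^2\le S_j\le2\alpha^2/k$, that is, $t_k\le2\alpha/k$.

Consequently $4.2\,t_k\le\min(11\overline M/k,5T)$, and at most $2\alpha/r$ pairs were chosen. List the disks for the early points after these. The whole list has fewer than $3\overline M/r$ members, and for every index $k$ in it $3r\le\min(11\overline M/k,5T)$.
\end{proof}

\section{Multiple Agents with Linear Sensors: the Rounding Sweep Process}
In all our processes the agents place their sensors end to end and move as one segment of length $L$, no point of which exceeds speed $V_s$. This works for every $n$. We call $M=LV_s$ the \emph{rate}. The basic move is a sweep by overlapping lanes, as in corridor patrols \cite{vincent,altshuler}.

\begin{lemma}\label{lrect}
Let $2a<M$ and $d=(M-2a)/(V_s+1)$. The formation can sweep an $a\times b$ rectangle in time $(a+d)(b+d)/(dV_s)$ so as to detect every evader that remains in the rectangle. For fixed $M$, this time tends to $ab/(M-2a)$ as $L\to0$.
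\end{lemma}
\begin{proof}
Let the rectangle be $[0,a]\times[0,b]$. In pass $j=0,\dots,\lfloor b/d\rfloor$ the sensor covers the heights $[jd,jd+L]$ and crosses the rectangle, in alternating directions. Between passes it moves up by $d$. This takes at most the stated time.

In each pass there is a moment at which the sensor and the evader have the same abscissa. Consecutive such moments are at most $(2a+d)/V_s=L-d$ apart. In pass $0$ an undetected evader is above the sensor at this moment. If it is above height $jd+L$ in pass $j$, then it is above $(j+1)d$ in the next pass, and so again above the sensor. In the last pass this is impossible, since $L>d$.
\end{proof}

A \emph{schedule at rate $M$} is a finite list of rectangles with nonoverlapping time slots, in which an $a\times b$ rectangle has $2a<M$ and a slot longer than $ab/(M-2a)$. Moving and turning the formation between rectangles takes time $O(L)$. Hence, for all sufficiently small $L$, the formation can execute the schedule at speed $M/L$. It then detects every evader that stays in one of the rectangles throughout its slot.

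Fix $m\ge4$ equally spaced unit vectors $e_1,\dots,e_m$. An \emph{$m$-gon} is a nonempty set $\{x:x\cdot e_i\le u_i\text{ for all }i\}$, where the $u_i$ are its support values. Its side lengths $\ell_i$ may vanish. Support values and side lengths add under Minkowski addition. The $m$-gon $B_m$ with all $u_i=1$ has area $\pi_m=m\tan(\pi/m)$ and perimeter $2\pi_m$. A \emph{moving $m$-gon} $\Pi(t)$ has continuous, piecewise $C^1$ support values on a compact time interval. Its area has derivative $\sum_i\ell_iu_i'$.

The following lemma, proved in Appendix B, shows that a moving boundary can be guarded at the cost assigned to it by the continuum model of \cite{bcs}. Here $z_+=\max(z,0)$.

\begin{lemma}\label{lguard}
Let $M_0<M$ and $\gamma>0$.
\begin{enumerate}
\item[(a)] Suppose that a moving $m$-gon satisfies $\sum_i\ell_i(1-u_i')_+\le M_0$. Then a schedule at rate $M$, within the same time interval, detects every evader that is initially in $\Pi$ and finally outside $\Pi+\gamma B_m$.
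\item[(b)] Suppose that finitely many moving $m$-gons satisfy $\sum\ell_i(1+u_i')_+\le M_0$, the sum being over all their sides. Then such a schedule detects every evader that is initially outside one of them and later at depth at least $\gamma$ inside it.
\end{enumerate}
\end{lemma}

\begin{thm}\label{tround}
Let $K$ be a convex body, $M>M_K$ and $\varepsilon>0$. A schedule at rate $M$ cleans $K$ by time $T_K(M)+\varepsilon$. Consequently, as $L\to0$ and uniformly in $n$, we have $LV_c\to M_K$, and the minimal search time at speed $M/L$ tends to $T_K(M)$.
\end{thm}
\begin{proof}
Fix $M_0\in(M_K,M)$. For $w=jP/m$, $0\le j\le m$, let $Q_w$ be the $m$-gon circumscribed about $O_w$. Interpolate the support values linearly between these values of $w$. The $Q_w$ are nested, $Q_P\supset K$, and $Q_0$ is the origin. Their areas $A_m(w)$ and perimeters $P_m(w)$ are nondecreasing and piecewise polynomial. As $m\to\infty$ they converge uniformly to $A(w)$ and $w$. Define
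\[
t_m(w)=\frac1{M_0}\int_w^Pe^{(P_m(y)-P_m(w))/M_0}\Big(A_m'(y)+\frac1m\Big)dy .
\]
Then $-M_0t_m'=A_m'+t_mP_m'+1/m\ge1/m$, so $t_m$ has a piecewise $C^1$ inverse. The uniform convergence and monotonicity just noted give $t_m(0)\to M_0F_K(M_0)/(2\pi)$.

Put $\Pi(t)=Q_w+tB_m$ at $t=t_m(w)$. Since $Q_w$ shrinks with time, $u_i'\le1$. We have $|\Pi|=A_m+tP_m+\pi_mt^2$ and $\per\Pi=P_m+2\pi_mt$, so
\[
\sum_i\ell_i(1-u_i')=\per\Pi-\frac{d|\Pi|}{dt}=-(A_m'+tP_m')\frac{dw}{dt}\le M_0 .
\]
At time $\rho_1=t_m(0)$ the polygon is $\rho_1B_m$, and $2\pi_m\rho_1<M_0$ for large $m$. Continue with $\Pi=\rho B_m$, where $\rho'=1-M_0/(2\pi_m\rho)$. The sum above then equals $M_0$. Stop when $\rho$ reaches a small value $\gamma$. As in (\ref{etime}), the elapsed time is less than
\[
-\frac{M_0}{2\pi_m}\ln\Big(1-\frac{2\pi_m\rho_1}{M_0}\Big),
\]
which tends to $T_K(M_0)$ as $m\to\infty$.

By Lemma \ref{lguard}(a), a schedule at rate $M$ leaves undetected evaders only in $2\gamma B_m\subset3\gamma B$. For a further time $\gamma$ they remain in a square of side $8\gamma$. We append this square to the schedule, which is allowed because $64\gamma^2/(M-16\gamma)<\gamma$ for small $\gamma$. Taking $M_0$ close to $M$, then $m$ large and $\gamma$ small proves the first statement. The limits follow from it and Theorem \ref{tconvex}.
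\end{proof}

For a disk of radius $R$ we have $A(w)=w^2/(4\pi)$. Hence $M_K=2\pi R$, and for $M>2\pi R$,
\begin{equation}\label{edisk}
T_K(M)=-R-\frac M{2\pi}\ln\Big(1-\frac{2\pi R}M\Big)=\int_0^R\frac{2\pi\rho\,d\rho}{M-2\pi\rho}.
\end{equation}

\section{Multiple Agents with Linear Sensors: the Multiscale Sweep Process}
For an arbitrary region the formation cleans the disks of a covering one at a time, from the smallest to the largest. It treats each disk when the evaders from it have doubled its radius.

\begin{thm}\label{tmulti}
Suppose that $K$ is covered by finitely many disks of radii $h/(k+\kappa)$, $k=1,2,\dots$, where $\kappa\ge0$. For every $M>4\pi h$ a schedule at rate $M$ cleans $K$. If $\kappa>0$, it does so by time $h/\kappa$.
\end{thm}
\begin{proof}
Put $j=k+\kappa$. At time $h/j$ the evaders that started in disk $k$ lie in a disk of radius $2h/j$. If $j>1$, the time (\ref{edisk}) for this disk is at most its value at rate $4\pi h$, which is
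\[
2h\Big(-\frac1j-\ln\Big(1-\frac1j\Big)\Big)=h\sum_{i\ge2}\frac2{i\,j^i}<h\sum_{i\ge2}\frac1{j^i}=\frac h{j-1}-\frac hj .
\]
By Theorem \ref{tround}, these evaders can be detected within the window $[h/j,h/(j-1)]$. The windows do not overlap, and the last ends at $h/\kappa$ if $\kappa>0$. If $j=1$, the disk has perimeter $4\pi h<M$ at time $h$, and is cleaned in finite time after all the others.
\end{proof}

\begin{corollary}\label{cdead}
Let $H(K;T)$ be the infimum of the $h$ for which finitely many disks of radii $\min(h/k,T)$ cover $K$. Cleaning $K$ by time $T>r$ requires $L(V_s+2)\ge H(K;5T)/11$. Conversely, if $M>8\pi H(K;T)$, then speed $M/L$ suffices to clean $K$ by time $2T$ for all sufficiently small $L$.
\end{corollary}
\begin{proof}
The first statement is contained in Theorem \ref{tcover}. The second follows from Theorem \ref{tmulti} and the inequality $\min(h/k,T)\le2h/(k+h/T)$.
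\end{proof}

\begin{thm}\label{tlimit}
For every nonempty compact $K$ the limit $M^*(K)=\lim_{L\to0}LV_c$ exists, uniformly in $n$. It is unchanged if the sensors turn at unlimited rate or are replaced by disks of radius $r$. Moreover,
\begin{equation}\label{emain}
\frac{H(K)}{11}\le M^*(K)\le4\pi H(K),
\end{equation}
and $4\pi$ cannot be replaced by a smaller constant.
\end{thm}
\begin{proof}
\emph{Existence.} Let $M_-$ be the lower limit of $LV_c$ for disk sensors, as $L\to0$ over all $n$ and $r$. It is finite by Theorem \ref{tmulti}. Disks are the strongest of the three kinds of sensor. It therefore suffices to find, for each $M>M_-$, a schedule at rate $M$ that cleans $K$. We obtain it by imitating one successful swarm.

Choose $\varepsilon\in(0,1/3)$ and $m\ge4$ with $(1+3\varepsilon)M_-/\cos(\pi/m)<M$. There are processes with disk sensors and parameters $n',r',V'$ that clean $K$, with $L'=2n'r'$ arbitrarily small and $L'V'$ arbitrarily close to $M_-$. Fix one for which
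\begin{equation}\label{echoice}
L'(1+3\varepsilon)\Big(\pi_m+\frac{V'}{\cos(\pi/m)}\Big)<M,\qquad 32L'<\varepsilon(M-16r').
\end{equation}
Put $\sigma=\varepsilon r'$. Let $\tilde c_i$ be piecewise linear interpolants of its paths $c_i$, within distance $\sigma$ of them, with $\tilde c_i(0)=c_i(0)$. Define
\[
\Pi_i(t+\sigma)=\tilde c_i(t)+(r'+3\sigma)B_m .
\]
Every evader is within $r'$ of some $c_i(t)$ at some time $t$. At time $t+\sigma$ it is then at depth at least $\sigma$ in $\Pi_i$.

During $[0,\sigma]$, sweep the $n'$ squares of side $8r'$ centered at the points $c_i(0)$. The second inequality in (\ref{echoice}) allows slots of length $\sigma/n'$. An evader that is in $\Pi_i$ at time $\sigma$ has stayed within $\sqrt2(r'+3\sigma)+\sigma<4r'$ of $c_i(0)$, and so is detected.

From time $\sigma$ on, apply Lemma \ref{lguard}(b) with $\gamma=\sigma$. For a translating polygon, $\sum\ell_j(1+u_j')_+$ is at most its perimeter plus its speed times its diameter. The first inequality in (\ref{echoice}) is therefore the required hypothesis. All the remaining evaders are detected.

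\emph{Bounds.} Since $H\le H_r$, (\ref{emain}) follows from Theorems \ref{tcover} and \ref{tmulti}.

\emph{Sharpness.} Fix $M<4\pi$. Let $K$ consist of disks of radii $1/k$, $k=1,\dots,N$, with centers at mutual distances at least $7$. Then $H(K)\le1$. Consider any process with $\overline M\le M$. Let $\Omega_k$ be the evader region of disk $k$, and put
\[
\Phi(t)=\sum_{k=1}^N\frac{|\Omega_k(t)|}{\pi k(1/k+t)^2},\qquad\text{so that }\Phi(0)\ge\ln N .
\]
The set $\Omega_k(t)$ lies in a disk of radius $1/k+t$, and these disks are disjoint for $t\le2$. By (\ref{eBM}), free expansion does not decrease any term of $\Phi$. By Lemma \ref{lloss}, the sets $\Omega_k$ together lose area at most $M\tau+O(\tau^2)$ in a step $\tau$. Each coefficient in $\Phi$ is at most $\pi^{-1}\min(N,1/(4t))$. Letting $\tau\to0$ gives
\[
\Phi(2)\ge\ln N-\frac M\pi\int_0^2\min\Big(N,\frac1{4t}\Big)dt=\ln N-\frac M{4\pi}(1+\ln8N).
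\]
For large $N$ this is at least $1$, and then $|\Omega(2)|\ge4\pi$. By (\ref{eBM}), a set of area at least $4\pi$ gains at least $4\pi\tau$ in a step, which exceeds the loss for small $\tau$. So $K$ is never cleaned, and $M^*(K)\ge M$.
\end{proof}

With sensors of fixed length, travel between the disks can no longer be neglected. For a connected region it costs only a constant factor, because the small disks can be replaced by larger ones placed along a tour.

\begin{thm}\label{tconn}
There is an absolute constant $C$ such that, for every connected compact $K$ and all $n,r$ with $H_r(K)\ge n^2r$,
\[
\frac{H_r(K)}{22nr}-2\le V_c\le C\,\frac{H_r(K)}{nr}.
\]
\end{thm}
\begin{proof}
The lower bound is Theorem \ref{tcover}. For the upper bound take $h>H_r(K)$ and a covering as in (\ref{eH}). Put $\lambda=h/(nr)\ge n$. The covering has at most $h/r\le\lambda^2$ disks. Discard those that miss $K$ or lie inside another. Since $K$ is connected, the boundary circles of the remaining disks have a connected union. Splicing them together one at a time gives a closed path $\Gamma$ that traverses all of them and has length at most $2\pi h(1+2\ln\lambda)$.

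Let $N=\lceil\lambda^{1/3}\rceil$. Since $\sum_{k\le N}1/k\ge\max(1,\frac13\ln\lambda)$, the length of $\Gamma$ is at most $44h\sum_{k\le N}1/k$. Cut $\Gamma$ into $N$ arcs, the $k$th of length at most $44h/k$. Every remaining disk of index greater than $N$ lies within $h/N$ of $\Gamma$. The $h/N$-neighborhood of the $k$th arc lies in a disk of radius $23h/k$. Thus $K$ is covered by at most two disks of radius $23h/k$ for each $k\le N$. Their centers are at mutual distances $O(h\lambda^{1/3})$. Implied constants in this proof are absolute.

Let $V_s=C\lambda$ with $C\ge97$, so that $L=2h/\lambda$ and $M=2Ch$. Treat the disks of index $k$ during $[h/(k+1),h/k]$. Throughout this window the evaders from each of them stay in a square of side $b=48h/k$. In Lemma \ref{lrect} we have
\[
d=\frac{2Ch-2b}{C\lambda+1}\ge\frac h\lambda,\qquad d<L\le b .
\]
So each square is swept in time at most $4b^2/(Ch)=O(h/(Ck^2))$. Travel to a square takes time $O(h/(C\lambda^{2/3}))$, which is also $O(h/(Ck^2))$ because $k\le2\lambda^{1/3}$. The window has length at least $h/(2k^2)$, so everything fits for a large absolute $C$. Finally let $h$ decrease to $H_r(K)$.
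\end{proof}

\section{Comparative Analysis of the Proposed Search Strategies}
We compare our processes with cleaning the smallest enclosing disk, of radius $R$. By Theorem \ref{tconvex}, every process that cleans this disk, including those of \cite{source}, needs in the limit $L\to0$ a rate of at least $2\pi R$ and at least the time (\ref{edisk}).

Let $K$ be a convex polygon whose sides all touch a circle, of radius $q$ and circumference $p_0=2\pi q$. Then $K_{-s}=(1-s/q)K$. In stage (i), Steiner's formula gives $w=P-(P-p_0)s/q$ and $dA=s\,dw$. Stage (ii) is absent. Integration of (\ref{eF}) yields
\[
1-F_K(M)=\frac{Pe^{p_0/M}-p_0e^{P/M}}{P-p_0},\qquad M^*(K)=\frac{P-p_0}{\ln(P/p_0)}.
\]
Thus the critical rate is the logarithmic mean of the perimeters of the polygon and of its incircle. It is strictly less than $P$, so the direct analogue of $V_{LB}$, with $P$ in place of $2\pi R_0$, is not a lower bound for detection.

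If $K$ is the $q$-neighborhood of a segment of length $\ell$, then $dA=q\,dw$ in stage (ii), and
\[
1-F_K(M)=e^{2\pi q/M}\Big(1-\frac{2\pi q}Me^{2\ell/M}\Big),\qquad M^*\ln\frac{M^*}{2\pi q}=2\ell .
\]
These formulas give the following limiting rates.
\begin{center}
\begin{tabular}{lccc}
\hline
Region & Enclosing disk, $2\pi R$ & Perimeter, $P$ & Critical rate, $M^*$\\
\hline
Unit square & 4.443 & 4.000 & 3.554\\
Equilateral triangle of side 1 & 3.628 & 3.000 & 2.357\\
$0.01$-neighborhood of a unit segment & 3.204 & 2.063 & 0.790\\
\hline
\end{tabular}
\end{center}
The search time improves as well. At rate $M=5$ the limiting minimal time is $0.420$ for the unit square and $1.039$ for its enclosing disk.

For thin regions the gain is unbounded. A segment of length $\ell$ has a covering as in (\ref{eH}) exactly when $2h\sum_{k\le h/r}1/k\ge\ell$. Hence $H_r\sim\ell/(2\ln(\ell/r))$ as $\ell/r\to\infty$. For fixed $n$, Theorem \ref{tconn} shows that the critical velocity, in the original units, has order
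\[
\frac{\ell\,V_T}{nr\ln(\ell/r)},
\]
whereas the enclosing disk requires order $\ell V_T/(nr)$.

\section{Conclusions and Future Research Directions}
For evaders that start in a compact planar region, and sensors that are short relative to it, the critical velocity is governed up to absolute constants by coverings with disks of radii $h,h/2,h/3,\dots$. For convex bodies the critical rate and the minimal search time have exact limits, given by the single function $F_K$. For connected regions with $H_r(K)\ge n^2r$, the covering description also holds for sensors of fixed length.

Several questions remain. We have not optimized the lower constant $1/11$, and we have no exact formula for $M^*(K)$ for general nonconvex regions. Theorem \ref{tround} gives no rate of convergence, and its schedules make many short visits, so simpler trajectories would be of practical value. Finally, our processes keep the agents in one formation. For very large swarms, or scattered regions searched with sensors of fixed length, a sharp description would have to account for the gain from splitting the swarm.

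\appendices
\section{}
This appendix proves Lemma \ref{liso}. We first show that if $G$ is a finite union of disks inside a convex body $X$, and $|G|\ge\pi\rho^2$, then
\begin{equation}\label{eper}
\rho\per G\ge|G|+\pi\rho^2-|X_{-\rho}| .
\end{equation}
Replace the components of $G$ by their convex hulls, and repeatedly replace two intersecting hulls by the hull of their union. Neither operation increases the sum of the perimeters. We obtain disjoint convex bodies $G^i\subset X$ that cover $G$, with perimeters $p_i$ satisfying $\sum p_i\le\per G$.

Whenever $G^i_{-s}$ is nonempty, the inclusion $G^i_{-s}+sB\subset G^i$ gives $\per G^i_{-s}\le p_i-2\pi s$. Therefore
\[
|G^i|-|G^i_{-\rho}|=\int_0^\rho\per G^i_{-s}\,ds\le\int_0^\rho(p_i-2\pi s)_+\,ds .
\]
The last integral equals $\rho p_i-\pi\rho^2$ if $p_i\ge2\pi\rho$, and is at most $\rho p_i/2$ otherwise. If some $p_i\ge2\pi\rho$, summing over $i$ gives (\ref{eper}), since the sets $G^i_{-\rho}$ are disjoint subsets of $X_{-\rho}$. If not, all these sets are empty, and $\rho\per G\ge2|G|\ge|G|+\pi\rho^2$. This proves (\ref{eper}).

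Now let $0<\eta<\min(\rho,\tau)$, and choose a finite set $S\subset E$ with $E\subset S+\eta B$. For $s\ge0$ put $G_s=S+(\eta+s)B$. Since $|G_0|\ge|E|\ge\pi\rho^2$, (\ref{eBM}) gives $|G_s|\ge\pi(\rho+s)^2$. The set $G_s$ lies in $X+(\eta+s)B$, whose inner parallel set at distance $\rho+s$ is $X_{-(\rho-\eta)}$. The area $|G_s|$ is locally Lipschitz in $s$, with derivative $\per G_s$ almost everywhere. Applying (\ref{eper}) with radius $\rho+s$ shows that
\[
\frac{|G_s|-|X_{-(\rho-\eta)}|}{\rho+s}-\pi(\rho+s)
\]
is nondecreasing in $s$. Compare $s=0$ with $s=\tau-\eta$, use $G_{\tau-\eta}\subset E+\tau B$, and let $\eta\to0$. Since $|X_{-\rho}|=|Y|$, we obtain
\[
\frac{|E+\tau B|-|Y|}{\rho+\tau}-\pi(\rho+\tau)\ge\frac{|E|-|Y|}{\rho}-\pi\rho\ge\per Y .
\]
By Steiner's formula this is the assertion of the lemma.\hfill$\square$

\section{}
This appendix proves Lemma \ref{lguard}. For an evader $x(t)$ and a polygon define
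\[
\text{(a)}\quad g_i=x\cdot e_i-u_i,\quad g=\max_ig_i;\qquad\qquad\text{(b)}\quad g_i=u_i-x\cdot e_i,\quad g=\min_ig_i .
\]
In both cases $g\le0$ initially, and it suffices to detect every evader for which $g$ reaches $\gamma$. The \emph{tangential coordinate} for side $i$ is the coordinate in the direction perpendicular to $e_i$.

\emph{The schedule.} Fix $M_1\in(M_0,M)$. By uniform continuity we can choose $\varepsilon>0$ and divide time into $J$ intervals, on each of which every side has a constant $\beta_i>0$ and a fixed interval $S_i$ of tangential coordinates such that:
\begin{itemize}
\item $\beta_i\ge1-u_i'$ in case (a), and $\beta_i\ge1+u_i'$ in case (b), so that $g_i'\le\beta_i$;
\item $S_i$ contains the tangential coordinates of the side, extended by $\varepsilon$ at both ends;
\item $\sum\beta_i|S_i|<M_1$, the sum being over all sides of all polygons.
\end{itemize}
We may assume that $\gamma\le\varepsilon\sin(2\pi/m)$. On the $j$th time interval put $\gamma_0=(j-1)\gamma/J$ and $\gamma_1=j\gamma/J$. We give a schedule on this interval that detects every evader with $g\le\gamma_0$ at its start for which $g$ reaches $\gamma_1$. Concatenating these schedules proves the lemma.

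Cut each $S_i$ into pieces of length at most $\delta$, and divide the time interval into equal cycles of length $\tau$. In every cycle, at the same position within it, give a piece of $S_i$ of length $a$ a slot of length $\eta=\tau a\beta_i/M_1$. The slots fit into the cycle. Call an evader a \emph{target} of a slot if, at the start of the slot, its tangential coordinate is within $\tau$ of the piece and
\[
\gamma_0\le g_i\le\gamma_0+\beta_i\tau .
\]
Throughout the slot all its targets remain in one rectangle with sides $a+4\tau$ and $\beta_i\tau+2\eta$. Assign this rectangle to the slot. Its area is at most
\[
M_1\eta\Big(1+\frac{4\tau}a\Big)\Big(1+\frac{2\delta}{M_1}\Big).
\]
Choosing first $\delta$ and then $\tau$ small makes this less than $\eta(M-2a-8\tau)$ for every piece. We thus have a schedule at rate $M$ that detects all targets. We also require $2\beta_i\tau\le\gamma/J$ for all $i$.

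\emph{Detection.} Let $t^*$ be the first time in the interval at which $g=\gamma_1$. We find a side $i$ and a time $t_0<t^*$ in the interval such that
\begin{equation}\label{ecross}
g_i(t_0)=\gamma_0,\qquad g_i\ge\gamma_0\ \text{on }[t_0,t^*],\qquad g_i(t^*)\ge\gamma_1,
\end{equation}
and such that the tangential coordinate of $x(t_0)$ lies in $S_i$.

In case (a), choose $i$ with $g_i(t^*)=\gamma_1$, and let $t_0$ be the last earlier time at which $g_i=\gamma_0$. At $t_0$ we have $g_i\ge0$ and $g_{i\pm1}\le\gamma$. Hence the tangential coordinate exceeds the range of side $i$ by at most $\gamma/\sin(2\pi/m)\le\varepsilon$.

In case (b), let $t_0$ be the last time before $t^*$ at which $g=\gamma_0$, and let $i$ attain the minimum at $t_0$. The disk $D(x(t_0),\gamma_0)$ lies in the polygon and touches the line of side $i$. The perpendicular projection of $x(t_0)$ on this line therefore belongs to the side.

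In both cases (\ref{ecross}) and $g_i'\le\beta_i$ give $t^*-t_0\ge\gamma/(J\beta_i)\ge2\tau$. Take the piece of $S_i$ that contains the tangential coordinate of $x(t_0)$. Its next slot starts in $[t_0,t_0+\tau)$ and ends by $t^*$. At the start of this slot the tangential coordinate has changed by at most $\tau$, and $\gamma_0\le g_i\le\gamma_0+\beta_i\tau$. The evader is a target of the slot and is detected.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{koopman} B. O. Koopman, \emph{Search and Screening: General Principles with Historical Applications}. Pergamon Press, 1980.
\bibitem{vincent} P. Vincent and I. Rubin, ``A framework and analysis for cooperative search using UAV swarms,'' in \emph{Proc. ACM Symposium on Applied Computing}, 2004.
\bibitem{altshuler} Y. Altshuler, V. Yanovsky, I. A. Wagner and A. M. Bruckstein, ``Efficient cooperative search of smart targets using UAV swarms,'' \emph{Robotica}, vol. 26, 2008.
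\bibitem{mcgee} T. G. McGee and J. K. Hedrick, ``Guaranteed strategies to search for mobile evaders in the plane,'' in \emph{Proc. American Control Conference}, 2006.
\bibitem{source} R. M. Francos and A. M. Bruckstein, ``Search for smart evaders with swarms of sweeping agents,'' \emph{IEEE Transactions on Robotics}; arXiv:2005.01011, 2020.
\bibitem{single} R. M. Francos and A. M. Bruckstein, ``Search for smart evaders with sweeping agents,'' arXiv:1905.04006, 2019.
\bibitem{spiral} R. M. Francos and A. M. Bruckstein, ``Spiral sweeping search for smart evaders,'' arXiv:2305.08137, 2023.
\bibitem{pincer} R. M. Francos and A. M. Bruckstein, ``Pincer-based vs. same-direction strategies of search for smart evaders by swarms of agents,'' arXiv:2104.06940, 2021.
\bibitem{fan} R. M. Francos and A. M. Bruckstein, ``Guaranteed evader detection in multi-agent search tasks using pincer trajectories,'' arXiv:2305.00533, 2023.
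\bibitem{bcs} A. Bressan, M. T. Chiri and N. Salehi, ``Optimal control of moving sets,'' \emph{Journal of Differential Equations}, 2023.
\bibitem{bbc} S. Bianchini, A. Bressan and M. T. Chiri, ``Optimal solutions for a class of set-valued evolution problems,'' preprint.
\bibitem{survey} A. Bressan, ``Results and open questions on the boundary control of moving sets,'' arXiv:2502.06050, 2025.
\bibitem{nuutinen} J. Nuutinen, ``The Besov capacity in metric spaces,'' arXiv:1509.02068, 2015.
\bibitem{burn} A. Bonato, J. Janssen and E. Roshanbin, ``How to burn a graph,'' \emph{Internet Mathematics}, vol. 12, 2016.
\bibitem{schneider} R. Schneider, \emph{Convex Bodies: The Brunn--Minkowski Theory}, 2nd ed. Cambridge University Press, 2014.
\bibitem{sz} E. Stredulinsky and W. P. Ziemer, ``Area minimizing sets subject to a volume constraint in a convex set,'' \emph{Journal of Geometric Analysis}, vol. 7, 1997.
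\end{thebibliography}
\end{document}
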